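\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\In}{in}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The exact rate region guaranteed by eight minimum cuts\\ in acyclic double unicast networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study network coding for two unicast sessions, $s_1-t_1$ and $s_2-t_2$, over directed acyclic networks with unit capacity edges. Suppose that all we know about the network is the minimum cut from each source to each terminal, from each source to both terminals, and from both sources to each terminal. For every possible choice of these eight values, we determine exactly which rate pairs are achievable in all networks with those values. The answer is a polygon given by six explicit inequalities. It is achieved by linear codes, and the converse holds for arbitrary codes with vanishing error probability. As a special case we obtain the best possible region for the six cut values considered by Huang and Ramamoorthy. The joint cut from both sources to both terminals is not assumed to be known.
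\end{abstract}

\section{Introduction}

When all terminals request the same messages, minimum cuts determine what network coding can achieve \cite{al,rm}. For unicast sessions they do not, and two sessions are already as hard as any number of sessions \cite{katw}. It is therefore natural to ask which rates can be promised from the minimum cuts alone.

Several works address this question. Wang and Shroff \cite{ws} (see also \cite{sd}) characterize the networks that support the rate pair $(1,1)$. Erez and Feder \cite{ef} obtain a region for general rates by trading two units of one session for one unit of the other. Huang and Ramamoorthy \cite{hr} start from a multicast solution and enlarge it by precoding, which gives a region based on six cut values. Xu, Zeng, Guan and Ho \cite{xzgh} view a network under random linear coding as a deterministic interference channel \cite{egc} and find the optimal precoding. Their region contains those of \cite{ef} and \cite{hr}. It is described by eight cut values and by two matrix ranks that are not cut values. On the converse side, \cite{hr3} shows that certain rate pairs cannot be guaranteed from the two direct cuts.

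In this work we find the largest region that the eight cut values guarantee, for directed acyclic networks with unit capacity edges. We apply the precoding of \cite{xzgh} to a minimal subnetwork instead of the whole network. The main new step is to show that minimality forces inequalities between the cut values and the two ranks, which fail in general networks. We then construct, for every cut vector, networks that match each of the resulting bounds.

Section \ref{sec:model} describes the model. Section \ref{sec:ach} states the main theorem and proves achievability, and Section \ref{sec:conv} proves the converse. Section \ref{sec:comp} relates the region to earlier ones.

\section{System Model}
\label{sec:model}

A network is a directed acyclic graph $G=(V,E)$, possibly with parallel edges. It has sources $s_1,s_2$ without incoming edges and terminals $t_1,t_2$ without outgoing edges. We call these four vertices \emph{endpoints} and the others \emph{inner}. Each edge carries one symbol per use, from a finite field that we are free to choose. Source $s_i$ has a uniform message $M_i$ of rate $R_i$ for $t_i$, and the messages are independent. The capacity region is the closure of the set of rate pairs attained with vanishing error probability by block codes, linear or not.

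As in \cite{hr}, $k_{N_1-N_2}$ is the minimum cut from the sources indexed by $N_1$ to the terminals indexed by $N_2$. Throughout, $\{i,j\}=\{1,2\}$ and $x^+=\max(x,0)$. We abbreviate
\[
a_i=k_{i-i},\qquad c_i=k_{i-j},\qquad S_i=k_{i-12},\qquad T_i=k_{12-i},
\]
and call these eight numbers the \emph{cut vector} $\mathbf k$. It does not include $k_{12-12}$. We also put
\[
\sigma_i=S_i-a_i,\qquad \tau_i=T_i-a_i,\qquad n_i=c_i-\sigma_i,\qquad m_i=c_j-\tau_i .
\]
Every network has $\max(a_i,c_i)\le S_i\le a_i+c_i$ and $\max(a_i,c_j)\le T_i\le a_i+c_j$, that is,
\begin{equation}\label{eq:adm}
0\le n_i\le\min(a_i,c_i),\qquad 0\le m_i\le\min(a_i,c_j).
\end{equation}
An integer vector satisfying (\ref{eq:adm}) is \emph{admissible}. Lemma \ref{lem:complete} will show that every admissible vector occurs. The \emph{guaranteed region} $\mathcal G(\mathbf k)$ is the intersection of the capacity regions of all networks with cut vector $\mathbf k$.

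Give each pair of consecutive edges $e',e$ an indeterminate local coding coefficient $f_{e',e}$ over $\F=GF(2)$. Let $H_{kl}$ be the resulting transfer matrix from the edges leaving $s_l$ to the edges entering $t_k$. By \cite{rm},
\begin{equation}\label{eq:ranks}
\rank H_{ii}=a_i,\quad \rank H_{ji}=c_i,\quad
\rank\begin{bmatrix}H_{ii}\\H_{ji}\end{bmatrix}=S_i,\quad \rank[H_{ii}~H_{ij}]=T_i .
\end{equation}
We need two further ranks,
\begin{equation}\label{eq:rho}
\rho_i=\rank\begin{bmatrix}H_{ii}&H_{ij}\\H_{ji}&0\end{bmatrix}\ \ge\ \max(S_i,\,T_i,\,c_1+c_2).
\end{equation}
The coefficients can be given values in a large finite extension of $\F$ so that all ten ranks are preserved.

For $Z\subseteq V$, let $\Out(Z)$ and $\In(Z)$ be the numbers of edges leaving and entering $Z$. We say that $Z$ \emph{isolates} an endpoint if it contains that endpoint and no other.

\section{Achievable rate region for a given cut vector}
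\label{sec:ach}

Define
\begin{equation}\label{eq:ell}
\ell_i=\min\left\{n_i+m_i,\ \ n_i+m_j+\sigma_j,\ \ m_i+n_j+\tau_j,\ \
\left\lfloor\frac{n_i+m_i+c_i+\sigma_j}{2}\right\rfloor,\ \
\left\lfloor\frac{n_i+m_i+c_j+\tau_j}{2}\right\rfloor\right\}.
\end{equation}

\begin{theorem}\label{th:main}
For directed acyclic networks with unit capacity edges and any admissible cut vector $\mathbf k$, the guaranteed region $\mathcal G(\mathbf k)$ equals the following set of nonnegative rate pairs.

\noindent\underline{Region $\mathcal R(\mathbf k)$:} for $(i,j)=(1,2)$ and $(2,1)$,
\begin{align}
R_i&\le a_i,\label{eq:single}\\
R_1+R_2&\le\max(T_i+S_j-c_j,\ T_j+S_i-2c_i),\label{eq:sum}\\
R_i+2R_j&\le S_j+T_j+(a_i-\ell_i)^+.\label{eq:weighted}
\end{align}
In every network with cut vector $\mathbf k$, the integer points of $\mathcal R(\mathbf k)$ are achieved by scalar linear codes and the rational points by vector linear codes, over a large enough field of characteristic two.
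\end{theorem}

This section proves that $\mathcal R(\mathbf k)\subseteq\mathcal G(\mathbf k)$. Our starting point is the following result of Xu et al.\ \cite{xzgh}. We include a proof, by their rate splitting, because we need integer rates over a finite field.

\begin{lemma}\label{lem:precode}
\textit{Precoding Lemma.} Let $H_{kl}$ be any matrices over a finite field with the ranks (\ref{eq:ranks}) and (\ref{eq:rho}). Suppose that nonnegative integers $R_1,R_2$ satisfy, for both choices of $(i,j)$, the bound $R_i\le a_i$ and
\begin{align}
R_1+R_2&\le T_i+S_j-c_j,\label{eq:p1}\\
R_1+R_2&\le \rho_1+\rho_2-c_1-c_2,\label{eq:p2}\\
R_i+2R_j&\le S_j+T_j+\rho_i-c_1-c_2.\label{eq:p3}
\end{align}
Then linear precoding at the sources achieves $(R_1,R_2)$ over a large enough extension field.
\end{lemma}

\begin{IEEEproof}
Source $s_i$ sends $g_i$ symbols along unrestricted vectors and $R_i-g_i$ symbols along vectors in $\ker H_{ji}$. Terminal $t_i$ then sees $g_i$ vectors in $\im H_{ii}$, $R_i-g_i$ vectors in $K_i=H_{ii}(\ker H_{ji})$, and $g_j$ vectors in $\im H_{ij}$. It decodes if these are linearly independent.

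By Rado's theorem, independent vectors can be chosen from given subspaces if no subfamily is asked for more vectors than the dimension of its sum. Here $\dim K_i=S_i-c_i$ and $\dim(K_i+\im H_{ij})=\rho_i-c_i$. Together with $0\le g_i\le R_i$, the conditions at the two terminals therefore amount to
\[
\underline g_i\le g_i\le\overline g_i,\qquad g_j-g_i\le D_i,
\]
where $\underline g_i=(R_i-S_i+c_i)^+$, $\overline g_i=\min(R_i,c_i,T_j-R_j)$ and $D_i=\rho_i-c_i-R_i$. When they hold, each terminal requires a nonzero polynomial in the precoding vectors not to vanish. Both requirements can be met over a large field.

The system has an integer solution if $\underline g_i\le\overline g_i$, $D_1+D_2\ge0$ and $\underline g_j\le\overline g_i+D_i$. The first condition follows from the bounds $R_i\le a_i$ and (\ref{eq:p1}). The second is (\ref{eq:p2}). For the third, note that
\[
\overline g_i+D_i=\min(\rho_i-c_i,\ \rho_i-R_i,\ T_j+\rho_i-c_i-R_1-R_2).
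\]
All three terms are nonnegative, by $\rho_i\ge S_i$ and (\ref{eq:p1}). They are also at least $R_j-S_j+c_j$: the first because $\rho_i\ge c_1+c_2$, the second by $\rho_i\ge T_i$ and (\ref{eq:p1}), and the third by (\ref{eq:p3}).
\end{IEEEproof}

\subsection{Reduced Networks}

\begin{lemma}\label{lem:flow}
Every network has an edge-disjoint family $F_i$ consisting of $a_i$ paths from $s_i$ to $t_i$, $\sigma_i$ paths from $s_i$ to $t_j$, and $\tau_i$ paths from $s_j$ to $t_i$.
\end{lemma}

\begin{IEEEproof}
Take an integral maximum flow from $s_i$ to $t_i$, and let $Z$ be the set reachable from $s_i$ in its residual graph. Augment it to a maximum flow from $s_i$ to $\{t_1,t_2\}$. All augmenting paths stay in $Z$, so they end at $t_j$. Separately, augment the original flow to a maximum flow from $\{s_1,s_2\}$ to $t_i$. These augmenting paths avoid $Z$, so they start at $s_j$.

The two changes affect disjoint sets of edges and can be made together. In the resulting flow $s_i$ sends $S_i$, $s_j$ sends $\tau_i$, $t_i$ receives $T_i$ and $t_j$ receives $\sigma_i$. A path decomposition has at least $S_i-\sigma_i=a_i$ paths from $s_i$ to $t_i$, hence exactly $a_i$. The other counts follow.
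\end{IEEEproof}

The family $F_i$ witnesses $a_i$, $S_i$ and $T_i$ at once. Call a network \emph{reduced} if
\begin{itemize}
\item each $s_i$ has exactly $S_i$ outgoing edges and each $t_i$ has exactly $T_i$ incoming edges,
\item every inner vertex has total degree three, and
\item deleting any edge decreases one of the six values $a_i,S_i,T_i$.
\end{itemize}
Minimal networks of degree three are a standard device \cite{lsb,hr3}. Note that we do not ask for $c_1$ and $c_2$ to be preserved.

\begin{lemma}\label{lem:reduce}
For every network $G$ there is a reduced network with the same $a_i,S_i,T_i$ and no larger $c_1,c_2$, whose linear codes can all be implemented on $G$.
\end{lemma}

\begin{IEEEproof}
Attach a new source to $s_i$ by $S_i$ parallel edges, and attach $t_i$ to a new terminal by $T_i$ parallel edges. The families $F_1,F_2$ extend, and no cut value increases.

Next replace each inner vertex by a gadget. The gadget has a binary out-tree for each incoming edge, a binary in-tree for each outgoing edge, and an edge from each out-tree to each in-tree, joining leaves used by no other such edge. This preserves the cut values and makes all inner degrees at most three.

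Delete edges for as long as the six values are preserved. Finally, discard isolated inner vertices and suppress those of degree two. Each vertex of $G$ can simulate the part of the new network that replaced it.
\end{IEEEproof}

Until the end of Section \ref{sec:lb}, the network is reduced and $F_1,F_2$ are fixed. By minimality every edge lies in $F_1$ or $F_2$. Call an edge \emph{shared} if it lies in both. Each inner vertex has one shared edge, one edge in $F_1$ only and one edge in $F_2$ only. It is either a \emph{merge}, whose only outgoing edge is the shared one, or a \emph{split}, whose only incoming edge is the shared one. Let $r$ be the number of edges from $s_1$ directly to $t_2$.

Besides the exchange of the two sessions, two symmetries preserve reduced networks.
\begin{itemize}
\item The \emph{reverse} network has all edges reversed and $s_i$ exchanged with $t_i$. This exchanges $S_i$ with $T_i$, $\sigma_i$ with $\tau_i$, $n_i$ with $m_i$, and $c_1$ with $c_2$. It preserves $a_i$ and, by transposition, $\rho_i$.
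\item The \emph{dual} network is the reverse network with the sessions exchanged. Its endpoints $s_1,s_2,t_1,t_2$ are the original $t_2,t_1,s_2,s_1$.
\end{itemize}

\begin{lemma}\label{lem:structure}
\textit{Structure Lemma.} There are disjoint vertex sets $A$ and $B$ with the following properties.
\begin{enumerate}
\item[(a)] $A$ isolates $s_1$ and $\Out(A)=S_1$. It contains a set $W$ of $\sigma_1-r$ inner vertices, each of whose only outgoing edge goes to $t_2$.
\item[(b)] $B$ isolates $t_2$ and $\In(B)=T_2$. It contains a set $W'$ of $\tau_2-r$ inner vertices, each of whose only incoming edge comes from $s_1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The sets that isolate $s_1$ and have $S_1$ outgoing edges include $\{s_1\}$, and by submodularity they are closed under union. Let $A$ be the largest. The family $F_1$ uses every edge leaving $A$ and no edge entering $A$.

Consider a path of $F_1$ from $s_1$ to $t_2$, and suppose that it leaves $A$ by an edge with an inner head $v$. If $v$ is a merge, then $\Out(A\cup\{v\})\le S_1$, contradicting the choice of $A$. If $v$ is a split, the next edge $e$ of the path is not in $F_2$. Deleting $e$ leaves intact $F_2$ and all paths of $F_1$ that end at $t_1$, so it must decrease $S_1$. Hence $e$ leaves a set that isolates $s_1$ and has $S_1$ outgoing edges. That set contains $v$ and is contained in $A$, again a contradiction.

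So the path leaves $A$ by its last edge. This edge is shared, because $F_2$ uses all edges into $t_2$. Its tail is therefore $s_1$ or a merge in $A$. Exactly $r$ of the $\sigma_1$ paths are of the first kind, which proves (a). Applying (a) to the dual network gives (b). The family $F_2$ uses every edge entering $B$ and no edge leaving $B$.

It remains to show that $C=A\cap B$ is empty. It contains no endpoint. An edge of $F_1$ entering $C$ starts in $A\setminus B$, so it enters $B$ and lies in $F_2$. An edge of $F_2$ leaving $C$ ends in $B\setminus A$, so it leaves $A$ and lies in $F_1$. Each family enters $C$ as often as it leaves $C$, so all edges entering or leaving $C$ are shared. We may therefore replace $F_2$ by $F_1$ inside $C$ and obtain a flow with the same values at the endpoints. By minimality, every edge inside $C$ lies in $F_1$. Thus no vertex of $C$ has an edge in $F_2$ only, and $C$ is empty.
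\end{IEEEproof}

\subsection{Subspace Labelings}

To bound $\rho_i$ from below we use an analogue of a cut in which vertices are labeled by subspaces. For subspaces $K,K'$ of $\F^2$ let
\[
d(K,K')=\dim(K+K')-\dim K'.
\]
This vanishes exactly when $K\subseteq K'$. It satisfies the triangle inequality, and $d(K,K')=d(K'^\perp,K^\perp)$. The \emph{cost} of a map $\lambda$ from $V$ to the subspaces of $\F^2$ is
\[
\|\lambda\|=\sum_{(v,w)\in E}d(\lambda(v),\lambda(w)).
\]
The modular law for dimensions, applied on each edge, gives
\begin{equation}\label{eq:submod}
\|\lambda+\mu\|+\|\lambda\cap\mu\|\le\|\lambda\|+\|\mu\|,
\end{equation}
where sums and intersections are taken vertex by vertex. We call $\lambda$ an \emph{$i$-labeling} if $\lambda(s_j)=\lambda(t_j)$ and $\lambda(s_i),\lambda(t_i),\lambda(s_j)$ are the three lines of $\F^2$.

We use the following theorem of Iwata and Murota \cite{im} (see also \cite[Cor.~2.2]{hi}). Let $M=(\theta_{\alpha\beta}M_{\alpha\beta})$ be a block matrix, where the $\theta_{\alpha\beta}$ are distinct indeterminates and each $M_{\alpha\beta}$ is a matrix over $\F$ with at most two rows and two columns. Then
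\begin{equation}\label{eq:im}
\rank M=\min\Big\{\sum_\beta\codim V_\beta+\sum_\alpha\dim\sum_\beta M_{\alpha\beta}V_\beta\Big\},
\end{equation}
where $V_\beta$ ranges over the $\F$-subspaces of the coordinate space of column block $\beta$. (Smaller blocks reduce to the $2\times2$ case by padding with zeros.)

\begin{lemma}\label{lem:label}
\textit{Labeling Lemma.} For $i=1,2$ there is an $i$-labeling of cost at most $\rho_i$ that equals $\F^2$ on $W$ and $0$ on $W'$.
\end{lemma}

\begin{IEEEproof}
Fix the labels of the endpoints. Let $b_l$ be the nonzero vector of $\lambda(s_l)$, and let $\varphi_k$ be the nonzero functional vanishing on $\lambda(t_k)$. Then $\varphi_k(b_l)$ is $0$ if $k=l=j$ and $1$ otherwise. Take a two-dimensional unknown $y_e$ for every edge and a scalar unknown $x_e$ for every edge leaving a source. With new indeterminates $\theta_e,\theta'_e,\theta''_e$, let $M$ be the matrix of the linear forms
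\begin{align*}
&\theta_ey_e+\theta'_eb_lx_e&&\text{if } tail(e)=s_l,\\
&\theta_ey_e+\textstyle\sum_{e':\,head(e')=tail(e)}f_{e',e}\,y_{e'}&&\text{if } tail(e)\text{ is inner},\\
&\theta''_e\varphi_k(y_e)&&\text{if } head(e)=t_k .
\end{align*}
Eliminate the $y_e$ in topological order. What remains is the matrix with blocks $\varphi_k(b_l)H_{kl}$, up to nonzero scalings of rows and columns and the substitution of $f_{e',e}/\theta_e$ for $f_{e',e}$. Hence $\rank M=2|E|+\rho_i$.

Choose minimizing subspaces in (\ref{eq:im}), say $V_e$ for $y_e$ and $V'_e$ for $x_e$. For an inner vertex $v$, let $\lambda(v)$ be the sum of the $V_e$ over the edges entering $v$. For $e=(v,w)$, put $K_e=\lambda(v)$ if $v$ is inner and $K_e=b_lV'_e$ if $v=s_l$. The terms of (\ref{eq:im}) that belong to $e$ add up to
\[
2+d(\lambda(v),K_e)+d(K_e,V_e)+d(V_e,\lambda(w))\ \ge\ 2+d(\lambda(v),\lambda(w)).
\]
Thus $\|\lambda\|\le\rho_i$.

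We now adjust $\lambda$ at inner vertices without increasing its cost. Let $\mu$ equal $\lambda(s_1)$ on $A$ and $0$ elsewhere, so that $\|\mu\|=S_1$. The map $\lambda\cap\mu$ equals $\lambda(s_1)$ on a set isolating $s_1$ and is $0$ elsewhere, so its cost is at least $S_1$. By (\ref{eq:submod}) we may replace $\lambda$ by $\lambda+\mu$. Next let $\mu'$ equal $\lambda(t_2)$ on $B$ and $\F^2$ elsewhere. In the same way $\|\lambda+\mu'\|\ge T_2=\|\mu'\|$, and we may replace $\lambda$ by $\lambda\cap\mu'$.

Since $A$ and $B$ are disjoint, we now have $\lambda\supseteq\lambda(s_1)$ on $A$ and $\lambda\subseteq\lambda(t_2)$ on $B$. The lines $\lambda(s_1)$ and $\lambda(t_2)$ differ. Raising the label of a vertex of $W$ to $\F^2$ therefore leaves the cost of its outgoing edge at $1$ and makes its incoming edges free. Likewise, lowering the label of a vertex of $W'$ to $0$ leaves the cost of its incoming edge at $1$ and makes its outgoing edges free.
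\end{IEEEproof}

The next lemma is the key step. It uses the fact that two flows cover all edges.

\begin{lemma}\label{lem:two}
\textit{Two-Flow Lemma.} Let $\lambda$ be a $1$-labeling, let $Y=\{v:\lambda(v)\subseteq\lambda(t_1)\}$, and let $X$ be any set isolating $s_2$. Let $\nu$ be the number of edges $(v,t_2)$ such that either $v=s_1$, or $v\in X$ and $\lambda(v)=\F^2$. Then
\[
2\|\lambda\|+\Out(X)\ \ge\ \In(Y)+S_1+a_2+c_2+\nu .
\]
\end{lemma}

\begin{IEEEproof}
Define
\begin{align*}
I&=\{v:\lambda(v)\supseteq\lambda(s_1)\},& J&=\{v:\lambda(v)\supseteq\lambda(t_1)\},\\
L&=J\setminus X,& \Gamma&=\{v:\lambda(v)=\lambda(s_2)\}\cup(J\cap X).
\end{align*}
Fix an edge $e=(v,w)$ and write $d=d(\lambda(v),\lambda(w))$. Let $\chi_k$ indicate that $e\in F_k$, so that $\chi_1+\chi_2\ge1$. For a set $Z$, let $o_Z$ and $\iota_Z$ indicate that $e$ leaves and enters $Z$, and let $\Delta_Z=o_Z-\iota_Z$. Put $\xi=o_X-\chi_2\Delta_X\ge0$. We claim that
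\begin{equation}\label{eq:edge}
d+o_J+\xi\ \ge\ o_\Gamma+\chi_1\Delta_I+\chi_2\Delta_L .
\end{equation}
An edge leaving $I$ has positive cost, so $d\ge\chi_1\Delta_I$ always. There are four cases.
\begin{enumerate}
\item $v\in L$. Then $o_\Gamma=0$. If $\chi_2\Delta_L=1$, then either $w\notin J$ and $o_J=1$, or $w\in X$ and $\xi=1$.
\item $v\in J\cap X$. Then $\Delta_L\le0$. Suppose that $o_\Gamma=1$. If $w\notin J$ then $o_J=1$. Otherwise $w\in L$, and either $\chi_2=1$ and $\chi_2\Delta_L=-1$, or $\chi_2=0$ and $\xi=1$.
\item $\lambda(v)=\lambda(s_2)$. Then $\Delta_I,\Delta_L\le0$, and only the case $o_\Gamma=1$, $d=0$ needs checking. There $\lambda(w)=\F^2$ and $w\in I\cap L$, so the right side is $1-\chi_1-\chi_2\le0$.
\item $v\notin L\cup\Gamma$. Then $o_\Gamma=0$ and $\Delta_L\le0$.
\end{enumerate}
This proves (\ref{eq:edge}). We also have $d\ge\iota_Y+o_J$. Indeed, each of the two indicators forces $d\ge1$, and together they force $\lambda(v)=\F^2$ and $\lambda(w)=0$. Adding the two inequalities gives
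\begin{equation}\label{eq:edge2}
2d+\xi\ \ge\ \iota_Y+o_\Gamma+\chi_1\Delta_I+\chi_2\Delta_L .
\end{equation}
An edge counted by $\nu$ has $d=1$ and $\iota_Y=o_\Gamma=\Delta_L=0$, so it satisfies (\ref{eq:edge2}) with slack at least one.

Now sum over all edges. The sets $I$, $L$ and $X$ isolate $s_1$, $t_1$ and $s_2$ respectively. Flow conservation gives $\sum\chi_1\Delta_I=S_1$, $\sum\chi_2\Delta_L=-\sigma_2$ and $\sum\xi=\Out(X)-S_2$. Finally $\Out(\Gamma)\ge c_2$, because $s_2\in\Gamma$ and $t_1\notin\Gamma$. The lemma follows since $S_2-\sigma_2=a_2$.
\end{IEEEproof}

\subsection{Lower bounds on $\rho_1$ and $\rho_2$}
\label{sec:lb}

\begin{lemma}\label{lem:rank}
\textit{Rank Lemma.} Every reduced network satisfies
\begin{enumerate}
\item[(a)] $T_i+S_j-c_j\ge T_j+S_i-2c_i$,
\item[(b)] $\rho_i-c_1-c_2\ge(a_i-\ell_i)^+$,
\item[(c)] $\rho_1+\rho_2-c_1-c_2\ge T_2+S_1-c_1$.
\end{enumerate}
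\end{lemma}

\begin{IEEEproof}
By symmetry take $i=1$.

(a) Let $U_0$ be the source side of a minimum cut from $s_1$ to $t_2$. Adding $t_1$ and removing $s_2$ do not increase $\Out(U_0)$, so we may assume that $t_1\in U_0$ and $s_2\notin U_0$. Put $U=U_0\setminus B$. By submodularity,
\[
\Out(U)+\Out(U_0\cup(V\setminus B))\le c_1+T_2 .
\]
The second set contains both sources and not $t_2$, so $\Out(U)\le c_1$. The endpoints in $U$ are $s_1$ and $t_1$. Hence the net outflows of $F_1$ and $F_2$ from $U$ are $\sigma_1-\tau_1$ and $\tau_2-\sigma_2$. Since the two families cover all edges,
\begin{equation}\label{eq:inU}
c_2\le\In(U)\le(c_1-\sigma_1+\tau_1)+(c_1-\tau_2+\sigma_2)=n_1+m_2+\tau_1+\sigma_2 .
\end{equation}
Therefore $T_1+S_2-c_2\ge a_1+a_2-n_1-m_2=T_2+S_1-2c_1$.

(b) Write $\delta=\rho_1-c_1-c_2$. It is a nonnegative integer by (\ref{eq:rho}). Let $\lambda$ be the $1$-labeling of the Labeling Lemma and let $Y=\{v:\lambda(v)\subseteq\lambda(t_1)\}$. This set isolates $t_1$ and contains $W'$. We treat the five terms of (\ref{eq:ell}).

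The two ends of each path of $F_1$ are labeled by different lines, so the path has an edge of positive cost. Hence $\rho_1\ge a_1+\sigma_1+\tau_1$, that is, $\delta\ge a_1-(n_1+m_1)$. This handles the first term.

The Two-Flow Lemma with $X=\{s_2\}$ gives
\begin{equation}\label{eq:base}
2\rho_1\ge\In(Y)+S_1+c_2-\sigma_2+r .
\end{equation}
Using $\In(Y)\ge T_1$ we get $2\delta\ge2a_1-(n_1+m_1+c_1+\sigma_2)$. This handles the fourth term.

For the second term we estimate $\In(Y)$ differently. The sum $\In(Y)+\In(U)$ equals $\In(Y\cap U)+\In(Y\cup U)$ plus the number of edges between $U\setminus Y$ and $Y\setminus U$. These include the $\tau_2-r$ edges from $s_1$ to $W'$. The set $Y\cap U$ isolates $t_1$, and $Y\cup U$ contains $t_1$ but not $s_2$. Hence
\[
\In(Y)\ge T_1+c_2+\tau_2-r-\In(U).
\]
Substituting this and (\ref{eq:inU}) into (\ref{eq:base}) gives
\[
2\delta\ge(T_1-\tau_1)+(S_1-c_1)+(\tau_2-c_1)-n_1-m_2-2\sigma_2=2(a_1-n_1-m_2-\sigma_2).
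\]
The third and fifth terms are the second and fourth terms of the reverse network.

(c) Keep $\lambda$ and $Y$. Let $\lambda'$ be the $2$-labeling of the Labeling Lemma, and let $X=\{v:\lambda'(v)\supseteq\lambda'(s_2)\}$. This set isolates $s_2$ and contains $W$. The Two-Flow Lemma applies with $\nu\ge r+|W|=\sigma_1$ and gives
\[
2\rho_1+\Out(X)\ge\In(Y)+S_1+a_2+c_2+\sigma_1 .
\]
In the dual network, $v\mapsto\lambda'(v)^\perp$ is a $1$-labeling of cost $\|\lambda'\|$ that equals $\F^2$ on $W'$. The Two-Flow Lemma applies to it with the roles of $X$ and $Y$ exchanged and with $\nu\ge r+|W'|=\tau_2$. In terms of the original network it reads
\[
2\rho_2+\In(Y)\ge\Out(X)+T_2+a_1+c_2+\tau_2 .
\]
Adding the two inequalities gives $\rho_1+\rho_2\ge S_1+T_2+c_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability in Theorem \ref{th:main}]
With the values $a_i,S_i,T_i$ fixed, decreasing $c_1$ or $c_2$ does not increase $\ell_1$ or $\ell_2$, and so does not shrink $\mathcal R(\mathbf k)$. By Lemma \ref{lem:reduce} we may assume that the network is reduced. Fix coding coefficients that preserve the ranks (\ref{eq:ranks}) and (\ref{eq:rho}).

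By part (a) of the Rank Lemma, (\ref{eq:sum}) coincides with (\ref{eq:p1}). By part (c), this implies (\ref{eq:p2}). By part (b), (\ref{eq:weighted}) implies (\ref{eq:p3}). The Precoding Lemma now achieves every integer point of $\mathcal R(\mathbf k)$. For a rational point with denominator $n$, apply that lemma to $n$ uses of the same code, which multiplies all ten ranks by $n$. Rational points are dense in $\mathcal R(\mathbf k)$.
\end{IEEEproof}

\section{Converse for a given cut vector}
\label{sec:conv}

The bound (\ref{eq:single}) is the cut-set bound. By symmetry, it remains to find a network with cut vector $\mathbf k$ on which (\ref{eq:sum}) with $i=1$ is an outer bound, and another on which (\ref{eq:weighted}) with $i=1$ is an outer bound.

We build both from the blocks in Table \ref{tab:blocks}. Each letter in the table is an edge. The letters $x,y,z,w$, with or without primes, are \emph{ports}: they leave $s_1$, leave $s_2$, enter $t_1$ and enter $t_2$ respectively. Distinct letters have no common inner vertex. A word is a path, in which the head of each letter is joined to the tail of the next by a connecting edge. A block is the union of its words, and different blocks meet only at the endpoints. Block 9 is the example of Erez and Feder \cite{ef} that is analyzed in \cite[Lemma 3]{hr3}.

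\begin{table}[ht]
\caption{The blocks. Subscripts give the types of the cross paths. The last four columns are used in Section \ref{sec:weighted}.}
\label{tab:blocks}
\centering
\begin{tabular}{c|l|l|l|l|c|c|c|c}
\hline
block & 1-paths & 2-paths & forward & backward & $E_0$ & $E_1$ & $E_2$ & $E_3$\\
\hline
I & $xz$ & & & & & $z$ & & \\
II & & $yw$ & & & & & $w$ & $y$\\
1 & $xz$ & & $(xw)_{10}$ & & $z$ & & $x$ & \\
2 & $xz$ & & & $(yz)_{10}$ & & $z$ & & \\
3 & $xez$ & $yew$ & $(xew)_{11}$ & $(yez)_{11}$ & & $e$ & $w$ & \\
4 & $xez$ & $yew$ & $(x'w)_{01}$ & $(yez)_{11}$ & & $e$ & $w$ & \\
5 & $xez$ & $yew$ & $(xew)_{11}$ & $(yz')_{01}$ & $z,z'$ & & $e$ & $y$\\
6 & $xez$ & $yew$ & $(xw')_{10}$ & $(yez)_{11}$ & \multicolumn{4}{c}{not needed}\\
7 & $xez,\ x'fgz'$ & $yefw,\ y'gw'$ & $(x'fgw')_{11}$ & $(yez,\ y'gz')_{11}$ & $z'$ & $e$ & $w,g$ & $g$\\
8 & $xfgz,\ x'hz'$ & $yfw,\ y'ghw'$ & $(xfw,\ x'hw')_{11}$ & $(y'gz)_{11}$ & $z,z'$ & & $f,h$ & $y,y'$\\
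9 & $xez,\ x'fgz',\ x''hz''$ & $yefw,\ y'ghw'$ & $(x'fw,\ x''hw')_{11}$ & $(yez,\ y'gz')_{11}$ & $z',z''$ & $e$ & $f,h$ & $g$\\
\hline
\end{tabular}
\end{table}

The listed paths from $s_i$ to $t_i$ are called \emph{$i$-paths}. The other listed paths are \emph{cross paths}, either \emph{forward} (from $s_1$ to $t_2$) or \emph{backward} (from $s_2$ to $t_1$). A cross path has \emph{type} $uv$, where $u\in\{0,1\}$ indicates that it shares a port with a 1-path, and $v\in\{0,1\}$ that it shares a port with a 2-path. Put
\[
P=n_1+m_2-c_1,\qquad Q=m_1+n_2-c_2,\qquad \pi=P^+,\qquad \kappa=Q^+ .
\]
We prescribe the following \emph{quotas} of cross paths:
\[
\begin{array}{l|cccc}
\text{type}&11&10&01&00\\ \hline
\text{forward}&\pi&n_1-\pi&m_2-\pi&(-P)^+\\
\text{backward}&\kappa&m_1-\kappa&n_2-\kappa&(-Q)^+
\end{array}
\]
By (\ref{eq:adm}) the entries are nonnegative. The rows add up to $c_1$ and $c_2$.

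Suppose that a collection of blocks, possibly empty, has at most $a_i$ $i$-paths for $i=1,2$ and exceeds no quota. We \emph{complete} it as follows. First add copies of Blocks I and II until there are exactly $a_i$ $i$-paths. Then add each missing cross path as a two-letter word $xw$ or $yz$. Where its type requires a shared port, use a \emph{free} port, meaning a port of a 1-path or 2-path that is not yet on a cross path. Otherwise create a new port. There are enough free ports because $n_i,m_i\le a_i$.

\begin{lemma}\label{lem:complete}
\textit{Completion Lemma.} The completed network has cut vector $\mathbf k$.
\end{lemma}

\begin{IEEEproof}
Within a block, the listed paths from a given source to a given terminal are edge-disjoint, and there is a cut of the same size. This cut consists of the ports at one of the two ends, with two exceptions: it is $f$ for the forward path of Block 7, and $g$ for the backward path of Block 8. Every path from a source to a terminal lies in one block or is an added cross path. No port is on two cross paths. Hence the four single cuts are $a_1,a_2,c_1,c_2$.

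The 1-paths and the cross paths of types $00$ and $01$ are together edge-disjoint, and they use all ports of $s_1$ and of $t_1$. So $k_{1-12}$ and $k_{12-1}$ equal the numbers of these ports, which are $a_1+c_1-n_1=S_1$ and $a_1+c_2-m_1=T_1$. The 2-paths and the cross paths of types $00$ and $10$ give $S_2$ and $T_2$ in the same way.
\end{IEEEproof}

\subsection{Sum Rate Bound}

We use the generalized network sharing bound \cite{kta}: if a set of edges meets all $s_1-t_1$, $s_2-t_2$ and $s_2-t_1$ paths, then $R_1+R_2$ is at most its size.

\begin{lemma}\label{lem:sum}
Some network with cut vector $\mathbf k$ has (\ref{eq:sum}) with $i=1$ as an outer bound.
\end{lemma}

\begin{IEEEproof}
The right side of (\ref{eq:sum}) equals $a_1+a_2-\min(Q,n_1+m_2)$. Let $\eta=\min(\kappa,n_1+m_2)$.

A forward path of type $01$ or $10$ can be placed with one backward path of type $11$, in Block 4 or 6. A forward path of type $11$ can be placed with one or two of them, in Block 3 or 7. The forward quotas thus accommodate any number of backward paths up to $(m_2-\pi)+(n_1-\pi)+2\pi=n_1+m_2$. Choose such blocks with $\eta$ backward paths in all. They have $\eta$ 1-paths and $\eta$ 2-paths, and $\eta\le\kappa\le\min(a_1,a_2)$. Complete the collection.

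Take the edges $e$ and $g$ of the chosen blocks, the port $z$ of each Block I, the port $y$ of each Block II, and one port of each backward path of type $00$. This set meets all $s_1-t_1$, $s_2-t_2$ and $s_2-t_1$ paths inside blocks. It also meets the added backward paths, because Blocks 3, 4, 6 and 7 have no free port at $s_2$ or $t_1$. Its size is
\[
\eta+(a_1-\eta)+(a_2-\eta)+(-Q)^+=a_1+a_2-\min(Q,n_1+m_2),
\]
as required.
\end{IEEEproof}

\subsection{Weighted Sum Rate Bound}
\label{sec:weighted}

The next lemma is a network counterpart of the weighted bound of El Gamal and Costa \cite{egc}. Entropy arguments of this kind for individual networks appear in \cite{kta,hr3}.

\begin{lemma}\label{lem:entropy}
Let $E_0$ be a set of edges entering $t_1$. Let $E_1,E_2,E_3$ be edge sets, not necessarily disjoint, such that
\begin{enumerate}
\item[(i)] $E_0\cup E_1$ meets every path from a source to $t_1$;
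\item[(ii)] $E_2$ meets every path from a source to $t_2$, and every path from $s_1$ with last edge in $E_0$;
\item[(iii)] $E_3$ meets every path from $s_2$ with last edge in $E_0$;
\item[(iv)] $E_1\cup E_3$ meets every path from $s_2$ to $t_2$.
\end{enumerate}
Then every achievable pair has $R_1+2R_2\le|E_1|+|E_2|+|E_3|$.
\end{lemma}

\begin{IEEEproof}
Consider a code of length $n$. Let $Z_k$ be the signals on $E_k$, and measure entropy in symbols. By (i) and (ii), $M_1$ can be decoded from $(Z_0,Z_1)$ and $M_2$ from $Z_2$. By (iv), $M_2$ can also be decoded from $(Z_1,Z_3,M_1)$. By (ii) and (iii), $Z_0$ is a function of $(Z_2,M_2)$ and also a function of $(Z_3,M_1)$. As the messages are independent,
\[
H(Z_2|M_2)\ge H(Z_0|M_2)\ge I(M_1;Z_0),\qquad H(Z_1|Z_0,M_1)\ge H(Z_1|Z_3,M_1).
\]
Fano's inequality now gives, up to terms $o(n)$,
\begin{align*}
nR_1&\le I(M_1;Z_0,Z_1)\le I(M_1;Z_0)+n|E_1|-H(Z_1|Z_3,M_1),\\
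nR_2&\le I(M_2;Z_2)\le n|E_2|-I(M_1;Z_0),\\
nR_2&\le H(Z_1,Z_3|M_1)\le n|E_3|+H(Z_1|Z_3,M_1).
\end{align*}
Adding the three lines proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
Suppose that a completed network has no Block 6 and has $b$ copies of Block I. Then every achievable pair has $R_1+2R_2\le S_2+T_2+b$.
\end{lemma}

\begin{IEEEproof}
Form $E_0,\dots,E_3$ from the entries of Table \ref{tab:blocks}. Put the new ports of added cross paths at $t_1$, $t_2$ and $s_2$ into $E_0$, $E_2$ and $E_3$ respectively.

Conditions (i)--(iv) hold inside each block, as one reads off from its words. The table also shows that every free port at $t_2$ is in $E_2$, every free port at $s_2$ is in $E_3$, and every free port at $t_1$ is in $E_0\cup E_1$. So the conditions hold for the added cross paths as well.

In each block, $|E_2|$ is the number of ports at $t_2$, and $|E_1|+|E_3|$ is the number of ports at $s_2$, plus one in the case of Block I. In total, $|E_2|=T_2$ and $|E_1|+|E_3|=S_2+b$.
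\end{IEEEproof}

\begin{lemma}\label{lem:weighted}
Some network with cut vector $\mathbf k$ has (\ref{eq:weighted}) with $i=1$ as an outer bound.
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:count}, it suffices to find a collection without Blocks I and 6 that can be completed and has at least $\min(a_1,\ell_1)$ 1-paths. Put
\[
\pi'=(\pi+\kappa-n_2)^+,\qquad\kappa'=(\pi+\kappa-m_2)^+,\qquad
t=\min\big(\pi,\ \kappa,\ \lceil\max(\pi',\kappa')/2\rceil\big).
\]
Note that $\pi'\le\pi$ and $\kappa'\le\kappa$. We take the following blocks.
\begin{itemize}
\item $t$ blocks of kinds 3, 7, 8 and 9, with $\min(\pi,2t)$ forward and $\min(\kappa,2t)$ backward paths in all. The first $\min(\pi,2t)-t$ of them get two forward paths, and the first $\min(\kappa,2t)-t$ get two backward paths. Thus kinds 7 and 8 do not both occur.
\item $\min((\pi-2t)^+,\,n_2-\kappa)$ copies of Block 5 and $\min((\kappa-2t)^+,\,m_2-\pi)$ copies of Block 4.
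\item $n_1-\pi$ copies of Block 1 and $m_1-\kappa$ copies of Block 2.
\end{itemize}
No quota is exceeded. If kind 8 is absent, every 2-path shares a port with a backward path, so there are at most $n_2\le a_2$ 2-paths. If kind 7 is absent, every 2-path shares a port with a forward path, so there are at most $m_2\le a_2$.

The quotas allow $n_1+m_1$ cross paths of types $10$ and $11$. Of these, $(\pi'-2t)^++(\kappa'-2t)^+$ are unused. Each of the first $t$ blocks has one 1-path fewer than it has such cross paths, and each other block has one of each. The number of 1-paths is therefore $n_1+m_1-\Lambda$, where
\[
\Lambda=t+(\pi'-2t)^++(\kappa'-2t)^+ .
\]
Since $P=n_1-\tau_2$ and $Q=m_1-\sigma_2$, definition (\ref{eq:ell}) gives $\ell_1=n_1+m_1-\Lambda^*$, where
\[
\Lambda^*=\max\big(0,\ Q-m_2,\ P-n_2,\ \lceil(Q-\sigma_1)/2\rceil,\ \lceil(P-\tau_1)/2\rceil\big).
\]
We claim that $\Lambda\le\Lambda^*$. First, $t\le\Lambda^*$: if $t>0$ then $P,Q>0$, so $\pi'=(P-\tau_1)^+$ and $\kappa'=(Q-\sigma_1)^+$. There are now three cases.
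\begin{itemize}
\item If $t=\lceil\max(\pi',\kappa')/2\rceil$, then $\Lambda=t$.
\item If $t=\pi$, then $\Lambda=\max(t,\kappa'-\pi)$, and $\kappa'-\pi\le(Q-m_2)^+$.
\item If $t=\kappa$, then $\Lambda=\max(t,\pi'-\kappa)$, and $\pi'-\kappa\le(P-n_2)^+$.
\end{itemize}
This proves the claim, so the collection has at least $\ell_1$ 1-paths.

If it has more than $a_1$, we remove them one at a time until $a_1$ remain. A step replaces a Block 9 by a Block 7, replaces a Block 7 or 8 by a Block 3, or discards a block with a single 1-path. No step increases the number of 2-paths or of cross paths of any type.
\end{IEEEproof}

Lemmas \ref{lem:sum} and \ref{lem:weighted} give $\mathcal G(\mathbf k)\subseteq\mathcal R(\mathbf k)$. This completes the proof of Theorem \ref{th:main}.

\section{Comparison with existing results}
\label{sec:comp}

By Theorem \ref{th:main}, any achievable region that depends only on the eight cut values is contained in $\mathcal R(\mathbf k)$. The setting of \cite{hr}, where $S_1$ and $S_2$ are not used, is settled as well.

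\begin{corollary}
Suppose that only $k_{1-1},k_{2-2},k_{1-2},k_{2-1},k_{12-1},k_{12-2}$ are known for a directed acyclic network with unit capacity edges. The rate pairs achievable in every such network with these values form exactly the region $\mathcal R(\mathbf k)$ with $S_i=\max(a_i,c_i)$.
\end{corollary}

\begin{IEEEproof}
These are the smallest admissible values of $S_1$ and $S_2$. Increasing $S_i$ by one increases $\sigma_i$ by one and decreases $n_i$ by one. So $\ell_i$ does not increase and $\ell_j$ increases by at most one. No right side in (\ref{eq:single})--(\ref{eq:weighted}) decreases.
\end{IEEEproof}

Two examples show that the improvement is strict. First let $a_i=S_i=T_i=N$ and $c_1=c_2=c$, with $0<2c\le N$. This is the low interference case of \cite{hr}, whose region is the convex hull of $(0,0)$, $(N,0)$, $(N-c,N-c)$ and $(0,N)$. The guaranteed region is
\[
R_i\le N,\qquad R_1+R_2\le2N-c,\qquad R_i+2R_j\le3N-\lfloor3c/2\rfloor ,
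\]
and it contains $(N-\lfloor3c/2\rfloor,N)$.

The region of \cite{xzgh} is that of Lemma \ref{lem:precode} for the whole network, and it need not contain this point. In the notation of Section \ref{sec:conv}, take the paths $x_kz_k$ and $y_kw_k$ for $k\le N$, the paths $x_kw_k$ for $k\le c$, and the paths $y_kz_k$ for $c<k\le2c$. This network has the stated cut vector and $\rho_1=N$, so (\ref{eq:p3}) reads $R_1+2R_2\le3N-2c$.

Next let $c_1=1$ and let the other seven values equal $4$. The region of \cite{xzgh} has $R_1+R_2\le4$ in every such network, by (\ref{eq:p1}). The guaranteed region is given by $R_1,R_2\le4$ and $R_1+R_2\le6$.

Theorem \ref{th:main} describes the worst case over a class of networks. A particular network may support more, and methods that use further information, such as the actual ranks $\rho_i$ in \cite{xzgh}, can give points outside $\mathcal R(\mathbf k)$. We have not determined the guaranteed region when $k_{12-12}$ is also known.

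\end{document}
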